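# Distilling Wasserstein Gradient Flows Into Non-Invertible Generators: Sharp Thresholds in the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The path-derivative gradient trains a generator by backpropagating the Wasserstein gradient of a divergence through its samples. We determine when this estimator is unbiased, and which of its moments are finite, for non-invertible networks with $m$ latent and $n$ output dimensions. For the reverse Kullback–Leibler and Jensen–Shannon divergences, and almost every choice of weights in a smooth network, it is unbiased if $m\ge n+2$ and has finite variance if $m\ge n+4$. For leaky ReLU networks the thresholds are $n+1$ and $n+2$. None of the four can be lowered. With a spherical latent variable, every smooth generator fails below its threshold, however well it fits the target. We also find the exact critical moment for each $\alpha$-divergence with $0\le\alpha<1$. Below the variance threshold, we compute how fast the variance diverges as smoothing noise is removed. Above it, we prove polynomial variance and convergence bounds under a random linear perturbation of the generator.

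## 1 Introduction

Variational inference approximates a target density $p$ on $\mathbb R^n$ by minimizing a divergence over a parametric family. A flexible way to build such a family is to pass an $m$-dimensional noise variable $Z$ through a neural network and let $q_\theta$ be the law of $X=g(Z;\theta)$. Wasserstein gradient flows instead move each particle directly along a vector field, the negative Wasserstein gradient of the divergence.

Yi and Liu (2023) connected the two methods. For Gaussian families they identified black-box variational inference with a Bures–Wasserstein gradient flow. For general families they proposed *distillation*: move the samples along the flow, then regress the generator on the moved samples. One regression step gives the path-derivative gradient of an $f$-divergence. The same update, with an estimated vector field, underlies implicit variational inference (Li and Turner, 2018), divergence GANs (Yi, Zhu and Liu, 2023) and score distillation (Yin et al., 2024). Yi and Liu left open the variance of this estimator and the geometry of general parameter spaces.

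General networks raise a difficulty that Gaussians and normalizing flows do not. A network can fold its latent space. Along the image of a fold, the density can vanish, jump or blow up, even if the network is analytic. The interchange of differentiation and integration behind distillation may then fail. It is well known that $m<n$ causes trouble, because there is no density (Arjovsky and Bottou, 2017). We show that having a density is not enough, and that the number of extra latent dimensions needed is a constant, independent of $n$ and of the depth.

Our contributions are as follows.

1. For almost every choice of weights, we prove unbiasedness and finiteness of all moments below an explicit critical order (Theorem 1). The result covers smooth and leaky ReLU networks.
2. We prove a matching obstruction (Theorem 2). For smooth generators it needs no assumption on the architecture and no genericity.
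3. When $m=n$, we show that a sign change of the Jacobian determinant of an analytic generator already rules out a Wasserstein gradient of the reverse KL divergence (Proposition 2). We also determine the cost in variance of repairing the estimator with small noise (Proposition 3).
4. When $m\ge n+4$, we give an explicit bound on the Fisher information and a convergence rate for distillation, under a random linear perturbation (Proposition 4 and Theorem 3).

## 2 Background

### 2.1 Generators and $f$-Divergences

The latent variable $Z$ is either standard Gaussian on $\mathbb R^m$ or uniform on the sphere $\mathbb S^m\subset\mathbb R^{m+1}$. The latter arises when the noise is normalized, as in Karras et al. (2018). We write $\xi$ for its density. Throughout,
$$m\ge n,\qquad k=m-n+1 .$$
The target density $p$ is positive, bounded and $C^1$, and $\nabla\log p$ has polynomial growth.

Let $f\in C^2(0,\infty)$ be convex, normalized by $f(1)=f'(1)=0$. With $r=p/q$,
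$$\mathcal D_f(p\|q)=\int_{q>0}q\,f(r)\,dx+f'(\infty)\int_{q=0}p\,dx .$$
Put $w(r)=r^2f''(r)$. We assume that, for some $\alpha\in[0,1)$ and $c,C>0$,
$$w(r)\le C(1+r^\alpha)\quad(r>0),\qquad w(r)\ge c\,r^\alpha\quad(r\ge1).\tag{1}$$
The reverse Kullback–Leibler (KL) divergence has $w=1$, and the Jensen–Shannon divergence has $w\propto r/(1+r)$. Both satisfy (1) with $\alpha=0$. The $\alpha$-divergence has $w=r^\alpha$.

### 2.2 Wasserstein Gradients and Distillation

For a smooth positive density $q$, the Wasserstein gradient and the path-derivative gradient of Yi and Liu (2023) are
$$S=w(r)\,\nabla\log\frac qp,\qquad G=\nabla_\theta g(Z;\theta)^{T}S(X).\tag{2}$$
Since our densities need not be smooth, we use the property that defines $S$ (compare Ambrosio et al., 2008).

**Definition 1.** Let $q$ be a density with $\mathcal D_f(p\|q)<\infty$. A vector field $S\in L^1(q)$ is a *Wasserstein gradient* at $q$ if
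$$\frac{d}{d\epsilon}\Big|_{\epsilon=0}\mathcal D_f\big(p\,\|\,(\mathrm{id}+\epsilon\zeta)_\#q\big)=\mathbb E_q[S\cdot\zeta]\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R^n;\mathbb R^n).$$

Such a field is unique $q$-almost everywhere. If none exists, then distilling any integrable field gives a biased gradient for one of the families $g+\epsilon\,\zeta\circ g$. If it exists, the least-squares loss of distillation is finite exactly when $\mathbb E_q|S|^2<\infty$.

## 3 The Path-Derivative Gradient of a Non-Invertible Generator

### 3.1 An Illustrative Example

Let $Z$ be uniform on $\mathbb S^m$ and let $X=\theta\,(Z_1,\dots,Z_n)$ with $\theta>0$. Then
$$q_\theta(x)\propto(1-|x|^2/\theta^2)^{k/2-1},\qquad |x|<\theta .$$
A sample lies within distance $\epsilon$ of the boundary with probability of order $\epsilon^{k/2}$. Unless $k=2$, the score at distance $\epsilon$ has size $1/\epsilon$. Its moment of order $s$ is therefore finite exactly when $s<k/2$.

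When $k=2$, the density is constant on a ball and the pointwise score is zero. Take $p=\mathcal N(0,I)$ and the reverse KL divergence. Then
$$\mathbb E\,G=\frac{n\theta}{n+2},\qquad \frac{d}{d\theta}\mathrm{KL}(q_\theta\|p)=\frac{n\theta}{n+2}-\frac n\theta .$$
Following $-\mathbb EG$ collapses the distribution to a point and sends the divergence to infinity.

Networks have far more complicated singularities than this example. We will show that, for almost all weights, these do not lower the critical moment.

### 3.2 Variational Families

Write $J=\nabla_zg$ and $\sigma=\lambda_{\min}(JJ^T)^{1/2}$. On the sphere, derivatives in $z$ are tangential.

**Definition 2.** A $C^\infty$ generator $g(z;\theta)$, $\theta\in\mathbb R^P$, is a *smooth family* if the following hold for every compact $K\subset\mathbb R^P$.

- (G1) For $\theta\in K$, the map $g$ and its derivatives of order at most two are bounded by $Ce^{C|z|}$.
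- (G2) For every $0<t<k$, $\ \int_K\sigma(z,\theta)^{-t}\,d\theta\le Ce^{C|z|}$.

The constants may depend on $K$ and $t$.

By a *network* we mean a fully connected network with at least one hidden layer and an affine output layer, in which all weights and biases are parameters.

**Proposition 1.** *The following are smooth families.*

*(a) Any $C^\infty$ generator satisfying (G1) with a trainable linear skip connection, that is, $g=g_0(z;\vartheta)+Az$ with $\theta=(\vartheta,A)$.*

*(b) Any network with hidden widths at least $2m-n$ and with tanh, sigmoid, softplus, SiLU or sine activation.*

The proof is in Appendix A. We also consider *leaky ReLU families*. These are networks with Gaussian latent variable, hidden widths at least $m$, and activation $\max(t,\lambda t)$, where $0<\lambda<1$. Outside a closed null set of weights, their linear pieces are in general position (Appendix B.2). We call such weights *generic*.

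Define
$$\kappa=\begin{cases}(m-n+1)/2&\text{for smooth generators,}\\ m-n+1&\text{for leaky ReLU networks,}\end{cases}\qquad s_*=\frac{\kappa}{1+\alpha(\kappa-1)} .\tag{3}$$
If $\kappa>1$, then $s_*>1$ and $\alpha s_*<1$.

### 3.3 Unbiasedness and Moments

**Theorem 1.** *Consider a smooth or leaky ReLU family with $\kappa>1$. For Lebesgue-almost every $\theta$:*

*(a) $q_\theta$ has a density in $W^{1,1}(\mathbb R^n)$, the divergence is finite, and the field $S$ in (2) is its Wasserstein gradient;*

*(b) the partial derivatives of $\theta\mapsto\mathcal D_f(p\|q_\theta)$ exist, and $\nabla_\theta\mathcal D_f(p\|q_\theta)=\mathbb E\,G$;*

*(c) $\mathbb E|G|^s<\infty$ for every $0<s<s_*$.*

The proof is in Appendices B and C. It avoids classifying singularities. We construct one quantity $\varrho(Z)$ that measures how close a sample is to a singularity. The score is bounded by a conditional mean of $1/\varrho$, the density is bounded below by $\varrho^{\kappa-1}$, and $\varrho$ has negative moments of all orders below $\kappa$, each up to harmless weights.

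**Remark 1.** Let $v(x)=\mathbb E[\nabla_\theta g\mid X=x]$. Part (b) reads $\nabla_\theta\mathcal D_f=\mathbb E_q[v^TS]$. The Euclidean gradient is thus the pullback of the Wasserstein gradient, with no invertibility assumption on $g$.

### 3.4 Sharpness

A generator *has an edge* if some boundary point of the support of its law has a neighborhood with bounded preimage.

Every continuous generator on the sphere has an edge. With a Gaussian latent variable, it suffices that one output coordinate tends to $-\infty$ as $|z|\to\infty$, since a maximizer of that coordinate then gives an edge. This occurs on open sets of weights. For example, take one softplus or leaky ReLU hidden layer whose weight vectors span $\mathbb R^m$ and sum to zero, and let one output be minus the sum of the hidden units. That output is at most $C-c|z|$, and such a bound persists for nearby weights.

**Theorem 2.** *Let $g$ be any $C^\infty$ generator, or a member of a leaky ReLU family with generic weights. Suppose that $g$ has an edge and that its law has a density $q$ with $\mathcal D_f(p\|q)<\infty$.*

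*(a) If $\kappa\le1$, there is no Wasserstein gradient at $q$.*

*(b) If $\kappa>1$, any Wasserstein gradient at $q$ satisfies $\mathbb E_q|S|^{s_*}=\infty$.*

The proof is in Appendix D.1. If the generator has a trainable output bias, the corresponding block of $G$ is $S(X)$. The two theorems then match exactly.

**Corollary 1.** *Consider a smooth or leaky ReLU family with an output bias and $\kappa>1$. For almost every $\theta$ at which the generator has an edge, and every $s>0$,*
$$\mathbb E|G|^s<\infty\iff s<s_* .$$
*With a spherical latent variable, this holds for almost every $\theta$.*

**Remark 2.** The path-derivative gradient has zero variance when $q=p$ (Roeder et al., 2017). This property is unstable. If $s_*\le2$, an edge makes the variance infinite however small the divergence is.

### 3.5 Special Cases

The statements below hold for almost every $\theta$. The negative ones assume an edge and an output bias.

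**Reverse KL and Jensen–Shannon divergences.** Here $s_*=\kappa$, which gives three regimes.

| | Smooth | Leaky ReLU |
|---|---|---|
| No Wasserstein gradient | $m-n\in\{0,1\}$ | $m-n=0$ |
| Unbiased, infinite variance | $m-n\in\{2,3\}$ | $m-n=1$ |
| Unbiased, finite variance | $m-n\ge4$ | $m-n\ge2$ |

Smooth activations need twice as many extra dimensions. A smooth fold places more mass near the edge than a crease does.

**$\alpha$-divergences.** The variance is finite exactly when $\kappa(1-2\alpha)>2(1-\alpha)$. For the Hellinger divergence, $\alpha=1/2$, no latent dimension is sufficient.

**Minibatches.** Suppose $1<s_*<2$. By the Marcinkiewicz–Zygmund law, the error of an average of $N$ gradients is almost surely $o(N^{1/s-1})$ for each $1\le s<s_*$, and this fails at $s=s_*$. For the reverse KL divergence and a smooth family with $m=n+2$, the critical rate is $N^{-1/3}$.

## 4 Distillation on Either Side of the Threshold

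In this section the divergence is the reverse KL. We write $I(q)=\mathbb E_q|\nabla\log q|^2$ for the Fisher information, with $I(q)=\infty$ if $q\notin W^{1,1}_{\rm loc}$.

### 4.1 Square Generators

One-step generators distilled from diffusion models usually have $m=n$ and a Gaussian latent variable. In this case the obstruction does not need an edge.

**Proposition 2.** *Let $Z$ be Gaussian and let $g:\mathbb R^n\to\mathbb R^n$ be real analytic. If $\det J$ takes both signs, then $q\notin W^{1,1}_{\rm loc}$, and there is no Wasserstein gradient at $q$.*

The proof is in Appendix D.2. Two latent points with determinants of opposite signs therefore certify the failure.

### 4.2 Vanishing Noise

The usual remedy replaces $X$ by $X_\tau=X+\tau Y$, where $Y\sim\mathcal N(0,I_n)$ is independent of $Z$. Let $q_\tau$ be the density of $X_\tau$ and put
$$G_\tau=\nabla_\theta g^T\,\nabla\log(q_\tau/p)(X_\tau).$$

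**Proposition 3.** *Consider a smooth family with an output bias and $n\le m\le n+2$. For almost every $\theta$ at which the generator has an edge,*
$$\operatorname{tr}\operatorname{Cov}(G_\tau)=\tau^{-(n+3-m)/2+o(1)}\qquad(\tau\to0).$$
*The upper bound does not require an edge.*

The proof is in Appendix D.3. For a square generator the rate is $\tau^{-3/2}$, compared with the general bound $I(q_\tau)\le n\tau^{-2}$.

### 4.3 Explicit Bounds and Convergence

A small random perturbation turns "almost every" into a quantitative statement about every generator. Let $Z$ be Gaussian, and let $A$ be an independent $n\times m$ matrix with i.i.d. $\mathcal N(0,\eta^2)$ entries. Write $q_A$ for the law of $g(Z)+AZ$ with $A$ held fixed, and $\|\cdot\|_F$ for the Frobenius norm.

**Proposition 4.** *If $m\ge n+4$ and $g$ is a $C^\infty$ generator satisfying (G1), then*
$$\mathbb E_A\,I(q_A)\le\frac{n}{(m-n-1)\,\eta^2}+\frac{4n^2\,\mathbb E\|\nabla_z^2g\|_F^2}{(m-n-1)(m-n-3)\,\eta^4}.$$

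The pole at $m=n+3$ cannot be removed. For $g=(0,\dots,0,-|z|^2)$ every perturbed generator has an edge. By Theorem 2, the left side is then infinite whenever $n\le m\le n+3$.

**Theorem 3.** *Let $m\ge n+4$, let $g$ be $C^\infty$, and let $\Theta$ be an open convex set of parameters. Let dots denote derivatives along an arbitrary unit parameter direction. Suppose that on $\mathbb R^m\times\Theta$,*
$$|g|,\ |\dot g|,\ |\ddot g|,\ \|\nabla_z\dot g\|_F,\ \|\nabla_z^2g\|_F\le L .$$
*Suppose also that $\nabla\log p$ is $L$-Lipschitz and $|\nabla\log p(0)|\le L$. Put $F(\theta)=\mathbb E_A\mathrm{KL}(q_{\theta,A}\|p)$, and let $G$ be the estimator (2) for the perturbed generator.*

*There is a $\Lambda$, polynomial in $m,L,\eta$ and $1/\eta$, such that $\nabla F$ is $\Lambda$-Lipschitz and, at every $\theta\in\Theta$,*
$$\mathbb E_{A,Z}\,G=\nabla F(\theta),\qquad \mathbb E_{A,Z}|G|^2\le\Lambda .$$
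*Let $\Pi$ be the projection onto a closed convex subset of $\Theta$ containing $\theta_0$, and let $\gamma=1/(2\Lambda)$. Iterate $\theta_{t+1}=\Pi(\theta_t-\gamma\bar G_t)$, where $\bar G_t$ averages $N$ independent copies of $G$. Then*
$$\frac1T\sum_{t<T}\mathbb E\left|\frac{\theta_t-\Pi(\theta_t-\gamma\nabla F(\theta_t))}{\gamma}\right|^2\le\frac{8\Lambda F(\theta_0)}T+\frac{6\Lambda}N .$$

Both results are proved in Appendix E. The bounds on $g$ hold, for example, for a tanh network with bounded parameters and a frozen first layer.

## 5 Related Works

**Variance of path-derivative gradients.** Roeder et al. (2017) introduced the estimator for the reverse KL divergence. Yi and Liu (2023) extended it to $f$-divergences and derived it by distillation, using the amortization step of Wang and Liu (2016). Variance and convergence bounds are known for Gaussian and location-scale families (Domke et al., 2023; Kim et al., 2024, 2026). Geffner and Domke (2021) showed that the signal-to-noise ratio for $\alpha$-divergences can decay exponentially with dimension. These analyses concern invertible reparameterizations. Bettencourt et al. (2026) study variance reduction for gradients from diffusion teachers. To our knowledge, the thresholds in Section 3 are new.

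**Distillation into general generators.** Chu et al. (2020) describe black-box variational inference as a kernel gradient flow, assuming an injective generator. Recent formulations of parametric flows and distillation include Caucheteux et al. (2026), Gretton et al. (2026) and Liu et al. (2026). The last assumes explicitly that a boundary term vanishes. Theorems 1 and 2 address when networks permit such an integration by parts. Arjovsky and Bottou (2017) study low-dimensional supports and obtain heavy-tailed updates from a model of discriminator noise. Our heavy tails occur with full-dimensional support and the exact density ratio.

**Regularity of image measures.** Integration by parts against a right inverse of the Jacobian is due to Malliavin (1978). Bally and Caramellino (2011) and Nourdin and Nualart (2016) use it to control scores and Fisher information. Our random matrix estimate follows Sankar et al. (2006) and uses the negative second moment identity (Tao and Vu, 2010). Densities near critical values are classical in physics (Van Hove, 1953; Berry, 1977), as are projections of polytopes in spline theory (Curry and Schoenberg, 1966). The effect of a power-law endpoint on one-dimensional Fisher information is also classical (Ibragimov and Has'minskii, 1981). Our contribution is the matching upper and lower exponents for networks in all dimensions, and their consequences for the gradient.

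## 6 Discussion

For the families considered here, the difference $m-n$ and the type of activation determine when distillation is guaranteed to be unbiased and to have finite variance.

The results have three limits. They concern the exact vector field, so the error of a learned score is not included. With a Gaussian latent variable, the negative results need a geometric hypothesis, since full-rank linear generators have Gaussian laws. We have not determined the critical moment for generators that have critical points but no edge. Finally, Theorem 3 gives approximate stationarity for the perturbed objective, not global optimality.

# Appendix

The symbol $\mathcal E$ denotes a function $Ce^{C|z|}$. Its constants may change from line to line and are locally uniform in $\theta$. For a matrix $B$ with $n$ rows, $\sigma(B)=\lambda_{\min}(BB^T)^{1/2}$.

## A Smooth Families

**Lemma 1.** *Let $B$ be a fixed $n\times m$ matrix, let $\Gamma$ have i.i.d. standard Gaussian entries, and put $J=B+\Gamma$. For $0<t<k$, the moment $\mathbb E\,\sigma(J)^{-t}$ is bounded uniformly in $B$. If $k\ge5$, then*
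$$\mathbb E\operatorname{tr}(JJ^T)^{-1}\le\frac n{k-2},\qquad \mathbb E\,\sigma(J)^{-4}\le\frac{n^2}{(k-2)(k-4)} .$$

*Proof.* Let $d_i$ be the distance from row $i$ to the span of the other rows. Then
$$\sigma(J)^{-2}\le\operatorname{tr}(JJ^T)^{-1}=\sum_i d_i^{-2}.$$
Given the other rows, $d_i$ is the norm of a shifted standard Gaussian vector in $\mathbb R^k$. It therefore stochastically dominates $\chi_k$. Now use $\mathbb E\chi_k^{-t}<\infty$ for $t<k$, the values $\mathbb E\chi_k^{-2}=1/(k-2)$ and $\mathbb E\chi_k^{-4}=1/((k-2)(k-4))$, and Minkowski's inequality. ∎

### A.1 Proof of Proposition 1

On a compact set, Lebesgue measure is at most a constant times Gaussian measure. Part (a) follows by applying Lemma 1 to the restriction of $A$ to the tangent space at $z$.

For (b), each listed activation $\phi$ has bounded first and second derivatives, which gives (G1). Each also satisfies
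$$\int_{-R}^R|\phi'(h)|^{-a}\,dh\le C_ae^{C_aR}\qquad(0<a<1).\tag{4}$$
For the sine this follows from periodicity and simplicity of the zeros. For the others, $\phi'$ has at most one zero, which is simple, and $|\phi'|$ decays at most exponentially.

Fix $z$, and let $h_l$ be the vector of preactivations in layer $l$. Then
$$J=W_{d+1}D_dW_d\cdots D_1W_1\iota,\qquad D_l=\operatorname{diag}\phi'(h_l),$$
where $\iota$ is the inclusion of the tangent space. Replacing the hidden biases by the $h_l$ is a triangular change of variables with Jacobian one. For $\theta\in K$ we have $|h_l|\le C(1+|z|)$. It therefore suffices to integrate over these $h_l$, with independent standard Gaussian matrices $W_l$.

A matrix $B$ of full row rank factors as $(BB^T)^{1/2}Q$, where $Q$ has orthonormal rows. Hence $\sigma(BWD)\ge\sigma(B)\,\sigma(QWD)$, and $QW$ is standard Gaussian given $B$. Applying this from left to right gives
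$$\mathbb E_W\,\sigma(J)^{-t}\le \mathbb E\,\sigma(\Gamma_0)^{-t}\prod_{l=1}^d\mathbb E\,\sigma(\Gamma_lD_l)^{-t}.$$
Here the $\Gamma_l$ are standard Gaussian with $n$ rows, and $\Gamma_0$ has $m$ columns.

In $\Gamma_lD_l$, delete the $k-1$ columns where $|\phi'(h_{l,i})|$ is smallest. At least $m$ columns remain. Let $\mu_l$ be the $k$th smallest of these values. By Lemma 1,
$$\mathbb E\,\sigma(\Gamma_lD_l)^{-t}\le C\mu_l^{-t}\le C\sum_{|I|=k}\prod_{i\in I}|\phi'(h_{l,i})|^{-t/k}.$$
Since $t/k<1$, integration using (4) proves (G2). ∎

## B Three Estimates

**Lemma 2.** *For a smooth or leaky ReLU family, there are an open set $\Theta_0$ of full measure and a function $\varrho(z,\theta)\in[0,1]$ with the following properties.*

*(i) For all $\beta\in[0,1)$, $c>0$ and $0<t<\kappa$, the function*
$$\theta\mapsto\mathbb E\big[\xi(Z)^{-\beta}e^{c|Z|}\varrho^{-t}\big]$$
*is locally integrable on $\Theta_0$.*

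*Call $\theta\in\Theta_0$ good if all these expectations are finite. Almost every $\theta$ is good, and $X$ has a density $q$ at every good $\theta$. If $\kappa>1$, then at every good $\theta$ we also have:*

*(ii) $q(X)\ge\xi(Z)\varrho^{\kappa-1}/\mathcal E$ almost surely.*

*(iii) If $a$ is the constant $1$ or an entry of $\nabla_\theta g$, there is a random vector $R$ with $|R|\le\mathcal E/\varrho$ and*
$$\mathbb E[a(Z)\nabla\psi(X)]=\mathbb E[\psi(X)R]\qquad(\psi\in C_c^1).$$

Countably many choices of $(\beta,c,t)$ suffice to define goodness. So (i) implies that almost every $\theta$ is good.

For a latent vector field $u$, put $\delta u=z\cdot u-\operatorname{div}u$ in the Gaussian case, and $\delta u=-\operatorname{div}u$ on the sphere. This operator is the adjoint of $\nabla_z$ in $L^2(\xi)$.

### B.1 Proof for Smooth Families

Take $\Theta_0=\mathbb R^P$ and $\varrho=\min(\sigma^2,1)$. Part (i) follows from (G2) and Fubini's theorem, since $\xi^{1-\beta}\mathcal E$ is integrable. At a good $\theta$ we have $\sigma>0$ almost surely. The coarea formula then gives the density
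$$q(x)=\int_{g^{-1}(x)\cap\{\sigma>0\}}\frac{\xi}{\sqrt{\det JJ^T}}\,d\mathcal H^{m-n}.\tag{5}$$

**Part (ii).** Fix $z$ with $\sigma=\sigma(z)>0$. On the sphere we use normal coordinates at $z$, which changes only constants. Let $B=\mathcal E(z)\ge1$ bound the first two derivatives of $g$ on the unit ball about $z$. Put $\ell=\sigma/(4B)\le1/4$ and $J^+=J^T(JJ^T)^{-1}$.

For $y\in\ker J$ with $|y|\le\ell/2$, consider the map
$$u\mapsto u-J^+\big(g(z+y+u)-g(z)\big),\qquad u\in(\ker J)^\perp,\quad|u|\le\ell/2 .$$
By Taylor's formula its values have norm at most $B\ell^2/(2\sigma)=\ell/8$. Brouwer's theorem gives a fixed point, at which $g(z+y+u)=g(z)$.

Thus the part of the fiber within distance $\ell$ of $z$ has a projection onto $\ker J$ that contains a ball of radius $\ell/2$. Its measure is at least $c\ell^{m-n}$. On this part,
$$0<\sqrt{\det JJ^T}\le2B^{n-1}\sigma,\qquad \xi\ge\xi(z)/\mathcal E .$$
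By (5), $q(g(z))\ge\xi(z)\sigma^{k-2}/\mathcal E$. This proves (ii).

**Part (iii).** For $0<\tau\le1$, put $M=(JJ^T+\tau I)^{-1}$ and $U=J^TM$. Then $JU+\tau M=I$, and in any latent direction
$$\partial U=(I-UJ)(\partial J)^TM-U(\partial J)U .$$
Since $0\preceq I-UJ\preceq I$,
$$\|U\|^2\le\|M\|=\frac1{\sigma^2+\tau},\qquad\|\partial U\|_F\le\frac{2\|\partial J\|_F}{\sigma^2+\tau}.\tag{6}$$
Let $b(z)\in\mathbb R^n$ be $C^1$, with $|b|+|\nabla b|\le\mathcal E$. Write $b=JUb+\tau Mb$. Integrating by parts in $Z$ for the first term and in $Y$ for the second gives
$$\mathbb E[\nabla\psi(X_\tau)\cdot b]=\mathbb E\big[\psi(X_\tau)R_\tau[b]\big],\qquad R_\tau[b]=\delta(Ub)+Y\cdot Mb .\tag{7}$$
By (6),
$$|R_\tau[b]|\le\mathcal E\,\frac{1+|Y|}{\sigma^2+\tau}.\tag{8}$$
These formulas hold for every $m\ge n$.

If $\kappa>1$ and $\theta$ is good, dominated convergence allows $\tau\to0$. The term containing $Y$ then has mean zero, and
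$$\mathbb E[\nabla\psi(X)\cdot b]=\mathbb E[\psi(X)\,\delta(J^+b)].\tag{9}$$
Taking $b=ae_i$ for $i=1,\dots,n$ proves (iii). ∎

### B.2 Proof for Leaky ReLU Families

**General position.** Fix a sign for each hidden unit. With these signs frozen, the output and all preactivations are affine in $z$. Let $J$ be the output Jacobian, and let $\ell_j$ be preactivation $j$ multiplied by its sign. The network has this sign pattern exactly on the cell
$$\mathcal P=\{z:\ell_j(z)>0\text{ for all }j\}.$$

Call $\theta$ *generic* if, for every sign pattern, any $m$ vectors among the $\nabla\ell_j$ and the rows of $J$ are linearly independent. The set $\Theta_0$ of generic weights is open.

To see that it has full measure, draw Gaussian weights layer by layer. If the Jacobian of one layer has rank $m$, the gradients in the next layer are conditionally independent nondegenerate Gaussian vectors in $\mathbb R^m$. Each hidden layer has at least $m$ units, so rank $m$ is preserved almost surely. All the vectors therefore have a joint density, which gives general position.

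For generic $\theta$ the cells cover $\mathbb R^m$ up to a null set, and $J$ is surjective on each. Hence $X$ has a density. On a cell, let $\rho(z)$ be the $k$th smallest of the numbers $\ell_j(z)$, and set $\varrho=\min(\rho,1)$.

**Part (i).** We have
$$\rho^{-t}\le\sum_{|I|=k}\prod_{j\in I}|\ell_j|^{-t/k}.$$
Any $k$ of the $\ell_j$ can be completed to affine coordinates, and $t/k<1$. So the expectations in (i) are locally bounded on $\Theta_0$.

**Part (ii).** Fix $z\in\mathcal P$, and let $I$ index the $k-1=m-n$ smallest values $\ell_j(z)$. By general position, $(\ell_j)_{j\in I}$ are coordinates on $z+\ker J$. Increase each of them by any amount in $[0,c\varrho]$. For small $c$ we stay within distance one of $z$. We also stay in $\mathcal P$, because the other $\ell_j$ start at $\rho$ or more. This part of the fiber has measure at least $c'\varrho^{k-1}$, and (5), applied cell by cell, proves (ii).

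**Part (iii).** We construct a right inverse of $J$ that is tangent to the walls of $\mathcal P$. For each index set $I$ of size $k-1\ge1$, general position gives a unique $m\times n$ matrix $U_I$ with
$$JU_I=I_n,\qquad\nabla\ell_j^TU_I=0\quad(j\in I).$$
On $\mathcal P$ define
$$\lambda_I=\frac{\prod_{j\in I}\ell_j^{-1}}{\sum_{|I'|=k-1}\prod_{j\in I'}\ell_j^{-1}},\qquad U=\sum_I\lambda_IU_I,\qquad\pi_j=\sum_{I\ni j}\lambda_I .$$
Then $U$ is bounded and $JU=I_n$. We claim that
$$1-\pi_j\le C\ell_j/\rho .\tag{10}$$
This is immediate if $\ell_j\ge\rho$. Otherwise, at most $k-2$ other indices have values below $\rho$. So each $I\not\ni j$ contains an index $i$ with $\ell_i\ge\rho$. Replacing $i$ by $j$ multiplies $\lambda_I$ by $\ell_i/\ell_j$, and the result is at most one. Hence $\lambda_I\le\ell_j/\rho$, and summing proves (10).

Regarding $\lambda_I$ as a function of the variables $\ell_j$, direct differentiation gives
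$$\sum_I\Big|\frac{\partial\lambda_I}{\partial\ell_j}\Big|=\frac{2\pi_j(1-\pi_j)}{\ell_j}.$$
Together with (10), this yields
$$|\nabla U|\le C/\rho,\qquad|\nabla\ell_j^TU|\le C\ell_j/\rho .\tag{11}$$

On $\mathcal P$ the function $a$ is affine, and $\partial_i\psi(g)=\nabla_z(\psi\circ g)\cdot Ue_i$. Integrate by parts with the cutoff $\prod_j\chi(\ell_j/\epsilon)$, where $\chi:\mathbb R\to[0,1]$ is smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$.

By (11), each term containing a derivative of the cutoff is at most $\mathcal E\rho^{-1}\mathbf 1\{\ell_j\le2\epsilon\}$. Its expectation tends to zero, because $k\ge2$ makes $\mathcal E/\rho$ integrable. Summing over cells proves (iii), with $R_i=\delta(aUe_i)$. ∎

## C Unbiasedness and Moments

By (1), $f'(\infty)<\infty$ and
$$|f'(r)|\le C(1+1/r),\qquad 0\le f(r)\le C\big(r+\log_+(1/r)\big).\tag{12}$$
We set $r=\infty$ where $q=0$.

**Lemma 3.** *Let $q$ be a density with finite divergence. A field $S\in L^1(q)$ is a Wasserstein gradient at $q$ if and only if $f'(r)\in W^{1,1}_{\rm loc}$ and $p\,\nabla f'(r)=-qS$.*

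*Proof.* For small $\epsilon$, the map $T=\mathrm{id}+\epsilon\zeta$ is a diffeomorphism. Hence
$$\mathcal D_f(p\|T_\#q)=\mathcal D_f(p_\epsilon\|q),\qquad p_\epsilon=(p\circ T)\det\nabla T .$$
The density $p_\epsilon$ equals $p$ outside a compact set, is comparable to $p$, and has derivative $\operatorname{div}(p\zeta)$ at $\epsilon=0$. By (12) and dominated convergence, the derivative in Definition 1 equals $\int f'(r)\operatorname{div}(p\zeta)$.

The identity $\int f'(r)\operatorname{div}(p\zeta)=\int qS\cdot\zeta$ holds on $C_c^\infty$ if and only if it holds on $C_c^1$. Multiplication by $p$ is a bijection of $C_c^1$, so this identity is the claimed weak derivative formula. ∎

### C.1 Proof of Theorem 1

**Moments.** Let $\theta$ be good. Lemma 2(iii) with $a=1$ gives $\nabla q=-q\,\mathbb E[R\mid X]$, so $q\in W^{1,1}$.

The variables $w(r(X))$ and $\nabla\log p(X)$ are functions of $X$. By (1), Lemma 2(ii) and the assumptions on $p$,
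$$w(r(X))\le\mathcal E\,\xi^{-\alpha}\varrho^{-\alpha(\kappa-1)},\qquad|\nabla\log p(X)|\le\mathcal E .$$
Moving them inside the conditional expectation gives
$$|S(X)|\le\mathbb E\big[\mathcal E\,\xi^{-\alpha}\varrho^{-1-\alpha(\kappa-1)}\ \big|\ X\big].$$
For $1\le s<s_*$ we have $\alpha s<1$ and $s(1+\alpha(\kappa-1))<\kappa$. By Jensen's inequality and Lemma 2(i), $\mathbb E|S|^s$ is finite at good $\theta$ and locally integrable on $\Theta_0$.

For $s<s'<s_*$, Young's inequality gives $\|\nabla_\theta g\|^s|S|^s\le\mathcal E+|S|^{s'}$. So the same two conclusions hold for $\mathbb E[\|\nabla_\theta g\|^s|S|^s]$. This proves (c).

**The Wasserstein gradient.** Sobolev embedding gives $q\in L^{n/(n-1)}$, read as $L^\infty$ when $n=1$. Also $\mathbb E|\log p(X)|<\infty$. Hence $\mathbb E\log_+(q/p)(X)<\infty$, and the divergence is finite by (12).

Choose continuous functions $0\le\chi_\nu\uparrow1$ with compact support in $(0,\infty)$. Define
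$$f_\nu''=\chi_\nu f'',\qquad f_\nu(1)=f_\nu'(1)=0,\qquad h_\nu(r)=rf_\nu'(r)-f_\nu(r).$$
Both $f'_\nu(r)$ and $h_\nu(r)$ are bounded, Lipschitz, $C^1$ functions of $q/p\in W^{1,1}_{\rm loc}$. The chain rule gives
$$p\,\nabla f_\nu'(r)=-q\,\chi_\nu(r)S,\qquad\nabla h_\nu(r)=-\chi_\nu(r)S,\tag{13}$$
with both right sides zero on $\{q=0\}$. Let $\nu\to\infty$ in the first identity, using (12) and $S\in L^1(q)$. Lemma 3 then proves (a).

**Unbiasedness.** Fix a coordinate direction in parameter space. On almost every line in this direction, the functions in Lemma 2(i) are locally integrable within $\Theta_0$. Take a compact segment in $\Theta_0$ on such a line, parametrized by $t$.

For good $t$, put $j_t=q_t\,\mathbb E[\dot g\mid X]$. By Lemma 2(iii), $j_t\in W^{1,1}$, and $\|\nabla j_t\|_{L^1}$ is integrable in $t$. Applying the fundamental theorem of calculus to $\psi(g(Z;\theta_t))$, for test functions $\psi$, gives
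$$q_{t_1}-q_{t_0}=-\int_{t_0}^{t_1}\operatorname{div}j_t\,dt .$$
The right side belongs to $L^1$. Taking $t_0$ good, we see that every law on the segment has a density and that $t\mapsto q_t$ is absolutely continuous in $L^1$.

The function $q\mapsto qf_\nu(p/q)$, extended by continuity to $q=0$, has the bounded continuous derivative $-h_\nu(p/q)$. Therefore
$$\begin{aligned}\mathcal D_{f_\nu}(p\|q_{t_1})-\mathcal D_{f_\nu}(p\|q_{t_0})&=\int_{t_0}^{t_1}\!\!\int h_\nu(r_t)\operatorname{div}j_t\,dx\,dt\\&=\int_{t_0}^{t_1}\mathbb E[\chi_\nu(r_t)\,S_t\cdot\dot g]\,dt .\end{aligned}$$
The second equality uses (13) and the Sobolev product rule. That rule applies because $h_\nu j_t$, $h_\nu\nabla j_t$ and $|j_t||\nabla h_\nu|$ are all integrable for good $t$.

Let $\nu\to\infty$. Each divergence on the left converges monotonically, and the right side converges by domination. Thus $\mathcal D_f$ is absolutely continuous on the segment, with derivative $\mathbb E[S_t\cdot\dot g]$ almost everywhere. Fubini's theorem gives (b). ∎

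## D Obstructions

**Lemma 4.** *Let $g$ be $C^\infty$, or a generic member of a leaky ReLU family. Suppose it has an edge and its law has a density $q$. After a rigid motion, write $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. There are a bounded set $B$ of positive measure, a bounded function $b$ on $B$, and $d>0$ such that the support of $q$ misses*
$$\{(y,t):y\in B,\ b(y)<t<b(y)+d\},$$
*and*
$$\liminf_{\epsilon\to0}\ \epsilon^{-\kappa}\int_{b(y)-\epsilon}^{b(y)}q(y,t)\,dt>0\qquad\text{for almost every }y\in B.\tag{14}$$
*In the smooth case, $B$ can be taken to be an open ball and $b$ to be Lipschitz. When $n=1$, the variable $y$ is absent.*

*Proof.* Let $x_0$ be the boundary point in the definition of an edge. The support is the closure of the image of $g$, so compactness puts $x_0$ in the image. Choose a nearby point $x_1$ outside the support, and coordinates in which $x_0=(0,0)$ and $x_1=(0,a)$ with $a>0$.

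For a small closed ball $B_0$ about $0$ and a small $d>0$, the cylinder $\mathcal C=B_0\times[-a,a]$ has compact preimage, and the support misses $B_0\times[a-d,a]$.

Write $g=(g',g_n)$ and $O=g^{-1}(\operatorname{int}\mathcal C)$. The set $O$ is open and nonempty. Since $X$ has a density, $g'(O)$ has positive measure. For $y\in g'(O)$ define
$$b(y)=\max\{g_n(z):g'(z)=y,\ g(z)\in\mathcal C\}\in(-a,a-d].$$
This gives the claim about the support. Any maximizer is a local maximum of $g_n$ on the fiber $\{g'=y\}$.

By the coarea formula, for almost every $y$ the measure $q(y,t)\,dt$ is the image under $g_n$ of
$$\xi\,\det(\nabla g'\,\nabla g'^T)^{-1/2}\,\mathcal H^k$$
restricted to this fiber. It remains to estimate the fiber near a maximizer.

*Smooth case.* By Sard's theorem, $g'(O)$ contains a regular value $y_0$ of $g'$. By compactness, $g'$ is a submersion near all points of $g^{-1}(\mathcal C)$ lying over a small closed ball about $y_0$. The implicit function theorem moves each such point $z$ to the fiber over any nearby $\tilde y$, by a distance at most $C|\tilde y-g'(z)|$. Applying this to maximizers shows that $b$ is defined and Lipschitz on a smaller ball $B$.

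Near a maximizer, the fiber is a smooth $k$-dimensional manifold, and the differential of $g_n$ along it vanishes at the maximizer. So $b(y)-\epsilon<g_n\le b(y)$ on a ball of radius $c\sqrt\epsilon$ in the fiber. This gives (14) with $\kappa=k/2$.

*Leaky ReLU case.* Let $B$ be $g'(O)$ with the boundaries of the finitely many open convex sets $g'(\mathcal P)$ removed. A maximizer over $y\in B$ lies in the closure of some nonempty cell $\mathcal P$, and then $y\in g'(\mathcal P)$. So the maximizer belongs to the $k$-dimensional polyhedron $\overline{\mathcal P}\cap\{g'=y\}$. The part of this polyhedron within distance $c\epsilon$ of it has measure at least $c'\epsilon^k$. Since $g_n$ is Lipschitz, (14) holds with $\kappa=k$. ∎

### D.1 Proof of Theorem 2

Suppose that a Wasserstein gradient $S$ exists, and put $u=f'(\infty)-f'(r)\ge0$. By Lemma 3, $u\in W^{1,1}_{\rm loc}$ and $p\nabla u=qS$.

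The function $u$ vanishes exactly where $q$ does. On bounded sets, (1) gives
$$u\asymp q^{1-\alpha}\qquad\text{wherever }u<f'(\infty).\tag{15}$$

For almost every $y\in B$, the function $u(y,\cdot)$ has an absolutely continuous version. It vanishes just above $b(y)$, so it tends to zero as $t\uparrow b(y)$. By (15), the integral in (14) is $o(\epsilon)$. This forces $\kappa>1$ and proves (a).

Now let $s=s_*$, and suppose that
$$\mathbb E_q|S|^s=\int_{q>0}q^{1-s}p^s|\nabla u|^s\,dx<\infty .$$
From (3),
$$1-\frac1s=\frac{(1-\alpha)(\kappa-1)}\kappa,\qquad\frac{1-s}{s(1-\alpha)}=\frac1\kappa-1 .$$
By (15), for almost every $y\in B$ the derivative $\partial_t(u^{1/\kappa})$ lies in $L^s$ on the part of $\{u>0\}$ near $b(y)$.

Integrate this derivative from $t$ to the first zero of $u(y,\cdot)$ in $[t,b(y)]$. Hölder's inequality gives
$$u(y,t)^{1/\kappa}=o\big((b(y)-t)^{1-1/s}\big).$$
By (15), $q(y,t)=o((b(y)-t)^{\kappa-1})$. The integral in (14) is then $o(\epsilon^\kappa)$, a contradiction. ∎

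### D.2 Proof of Proposition 2

We use Gabrielov's finiteness theorem (Bierstone and Milman, 1988, Theorem 3.14): the fibers of an analytic map, restricted to a closed ball in its domain, have a uniformly bounded number of connected components.

Since $\det J$ is analytic and not identically zero, $X$ has a density. Choose a closed ball $K$ whose interior contains points with determinants of both signs. There is an open family of parallel segments in $K$ on each of which the determinant changes sign. On each segment, the Lipschitz function $\sigma$ has a zero. Hence $\int_K\sigma^{-1}=\infty$.

After permuting the outputs, it follows that $\int_K|(J^{-1})_{ln}|=\infty$ for some $l$. Put $\Phi(z)=(g'(z),z_l)$, where $g'=(g_1,\dots,g_{n-1})$. Cramer's rule gives
$$|(J^{-1})_{ln}|=|\det\nabla\Phi|/|\det J| .$$

Suppose that $q\in W^{1,1}_{\rm loc}$, and take $R>\max_K|g_n|$. The one-dimensional Sobolev inequality shows that
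$$Q(y)=\operatorname*{ess\,sup}_{|t|\le R}q(y,t)$$
is locally integrable. By (5), almost everywhere on $K$,
$$1/|\det J|\le Cq(g(z))\le CQ(g'(z)).$$
The area formula now gives
$$\int_K|(J^{-1})_{ln}|\,dz\le C\int_{\Phi(K)}Q(y)\ \#\big(K\cap\Phi^{-1}(y,t)\big)\,dy\,dt .$$
By Sard's theorem almost every fiber here is finite, and Gabrielov's theorem bounds its cardinality uniformly. The right side is finite, a contradiction.

For the reverse KL divergence, $f'(r)=1-q/p$. By Lemma 3, a Wasserstein gradient would force $q\in W^{1,1}_{\rm loc}$. ∎

### D.3 Proof of Proposition 3

Fix a good $\theta$. Here $\kappa<2$ and $2-\kappa=(n+3-m)/2$.

**Upper bound.** By (7), $\partial_i\log q_\tau(X_\tau)=-\mathbb E[R_\tau[e_i]\mid X_\tau]$. For $s>2$ and $0<t<\kappa$, estimate (8) and Lemma 2(i) give
$$\mathbb E|\nabla\log q_\tau(X_\tau)|^s\le\mathbb E[\mathcal E(\sigma^2+\tau)^{-s}]\le\tau^{t-s}\,\mathbb E[\mathcal E\sigma^{-2t}]\le C\tau^{t-s}.$$
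Hölder's inequality yields $\mathbb E|G_\tau|^2\le C\tau^{2t/s-2}$. Let $s\downarrow2$ and $t\uparrow\kappa$.

**Lower bound.** In Lemma 4, take concentric balls $B_2\Subset B_1\Subset B$. Fix $\epsilon\in(0,1)$, put $h=\tau^{1-\epsilon}$, and let
$$\Omega=\{(y,t):y\in B_1,\ b(y)+h<t<b(y)+5h\}.$$
Since $b$ is Lipschitz, $\Omega$ is at distance at least $ch$ from the support of $q$. So $\mathbb P(X_\tau\in\Omega)$ decays faster than every power of $\tau$.

By (14) and Fatou's lemma, $X$ lies in $\{y\in B_2,\ b(y)-h<t\le b(y)\}$ with probability at least $ch^\kappa$. On this event, $|Y|\le1$ implies $X_\tau+3he_n\in\Omega$ for small $\tau$. Hence
$$\mathbb P(X_\tau+3he_n\in\Omega)\ge c'h^\kappa .$$

By the Cauchy–Schwarz inequality, the function $u\mapsto\mathbb P(X_\tau+ue_n\in\Omega)^{1/2}$ is Lipschitz with constant $I(q_\tau)^{1/2}/2$. Comparing $u=0$ with $u=3h$ gives $I(q_\tau)\ge c''h^{\kappa-2}$.

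The bias block of $G_\tau$ has total variance at least $I(q_\tau)/2-C$, because the score has mean zero and $\mathbb E|\nabla\log p(X_\tau)|^2$ stays bounded. Since $\epsilon$ was arbitrary, the result follows. ∎

## E Random Linear Perturbations

### E.1 Proof of Proposition 4

The family $A\mapsto g+Az$ is smooth by Proposition 1. So (9) holds for almost every $A$, and conditional Jensen gives
$$I(q_A)\le\sum_i\mathbb E\,\delta(J^+e_i)^2 .$$
For a smooth vector field with at most exponential growth together with its derivative, Gaussian integration by parts gives
$$\mathbb E(\delta u)^2=\mathbb E|u|^2+\mathbb E\operatorname{tr}\big((\nabla u)^2\big)\le\mathbb E|u|^2+\mathbb E\|\nabla u\|_F^2 .$$
Apply this to $u=Ue_i$, use (6), and let $\tau\to0$ by Fatou's lemma. We obtain
$$I(q_A)\le\mathbb E_Z\big[\operatorname{tr}(JJ^T)^{-1}+4\|\nabla_z^2g\|_F^2\,\sigma^{-4}\big],\qquad J=\nabla_zg+A .$$
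The second derivative does not depend on $A$. Averaging over $A$ for each fixed $Z$ and applying Lemma 1 to $J/\eta$ proves the bound. ∎

### E.2 Proof of Theorem 3

Below, $\Lambda$ denotes a polynomial bound that is enlarged finitely many times.

**Second moment.** We have
$$\mathbb E|G|^2\le2L^2\big(\mathbb E_AI(q_{\theta,A})+\mathbb E|\nabla\log p(X)|^2\big)\le\Lambda$$
by Proposition 4 and the assumptions on $g$ and $p$.

**Smoothness.** Fix $A$, a noise level $0<\tau\le1$, and a unit-speed segment in $\Theta$. Put $H=\int q_\tau\log q_\tau$ and $\psi=\log q_\tau$.

The density $q_\tau$ has Gaussian upper and lower bounds. Moreover,
$$\exp\big(\mathbb E[|Y|^2/4\mid X_\tau=x]\big)\le\mathbb E\big[e^{|Y|^2/4}\mid X_\tau=x\big]\le C/q_\tau(x).$$
It follows that $\psi$, $\nabla\psi$, $\nabla^2\psi$, $\dot q_\tau/q_\tau$ and $\ddot q_\tau/q_\tau$ grow at most quadratically. We may therefore differentiate under the integral and apply (7) to the components of $\nabla\psi$. This gives
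$$\begin{aligned}\ddot H&=\int\frac{\dot q_\tau^2}{q_\tau}+\mathbb E\big[\nabla\psi\cdot\ddot g+\nabla^2\psi(\dot g,\dot g)\big]\\&=\mathbb E\big(\mathbb E[R_\tau[\dot g]\mid X_\tau]\big)^2+\mathbb E[\nabla\psi\cdot\ddot g]+\sum_i\mathbb E\big[\partial_i\psi\ R_\tau[\dot g_i\dot g]\big].\end{aligned}$$
Also $\partial_i\psi(X_\tau)=-\mathbb E[R_\tau[e_i]\mid X_\tau]$.

By (6), each variable $R_\tau[\cdot]$ appearing here is bounded in absolute value by $\Lambda(1+|Z|+|Y|)(1+\sigma^{-2})$. The Cauchy–Schwarz inequality and Lemma 1 give $\mathbb E_A|\ddot H|\le\Lambda$, uniformly in $\tau$. The potential term $-\mathbb E\log p(X_\tau)$ has a $\Lambda$-Lipschitz derivative by the assumptions.

Let $F_\tau=\mathbb E_A\mathrm{KL}(q_\tau\|p)$. We have shown that both functions $\frac\Lambda2|\theta|^2\pm F_\tau$ are convex. De Bruijn's identity gives
$$0\le\int q\log q-\int q_\tau\log q_\tau\le\frac{\tau^2}{2}I(q).$$
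By Proposition 4, $F_\tau\to F$ pointwise, so $\frac\Lambda2|\theta|^2\pm F$ are also convex. Thus $\nabla F$ exists and is $\Lambda$-Lipschitz, and $\nabla F_\tau\to\nabla F$ at every point.

**Unbiasedness at every parameter.** Fix $\theta$. For almost every $A$ we have $q\in W^{1,1}$. Let $j=q\,\mathbb E[\dot g\mid X]$, and let $\varphi_\tau$ be the density of $\tau Y$. Then
$$\dot H=\int(\nabla q*\varphi_\tau)\cdot\frac{j*\varphi_\tau}{q*\varphi_\tau}\,dx .$$
The first factor converges to $\nabla q$ in $L^1$. The ratio is bounded by $L$ and converges to $j/q$ almost everywhere on $\{q>0\}$. On $\{q=0\}$ we have $\nabla q=0$ almost everywhere. Hence
$$\dot H\to\mathbb E[\nabla\log q(X)\cdot\dot g].$$
Since $|\dot H|\le L\,I(q)^{1/2}$, we may average over $A$. The derivative of the potential term converges as well, and so $\nabla F=\mathbb EG$.

**Convergence.** We follow the argument of Ghadimi et al. (2016). Put $\Delta_t=\theta_{t+1}-\theta_t$ and $\varepsilon_t=\bar G_t-\nabla F(\theta_t)$. The projection inequality gives $\bar G_t\cdot\Delta_t\le-2\Lambda|\Delta_t|^2$. Smoothness and Young's inequality then give
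$$\Lambda|\Delta_t|^2\le F(\theta_t)-F(\theta_{t+1})+\frac{|\varepsilon_t|^2}{2\Lambda}.$$
Since $\Pi$ is nonexpansive, the squared norm in the theorem is at most
$$8\Lambda^2|\Delta_t|^2+2|\varepsilon_t|^2\le8\Lambda\big(F(\theta_t)-F(\theta_{t+1})\big)+6|\varepsilon_t|^2 .$$
Average over $t$, and use $F\ge0$ and $\mathbb E|\varepsilon_t|^2\le\Lambda/N$. ∎
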